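# Rogue sequences in online Bayesian phylogenetics: sharp bounds via ancestral reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online phylogenetic methods update a posterior distribution on trees as sequences arrive. They work on the premise that a new sequence leaves the tree on the earlier taxa nearly intact. A new sequence may, however, be contaminated, recombinant or artificial, and the evolutionary model then gives no support to that premise. This raises the question of how far an arbitrary sequence can move a tree that the earlier data had determined correctly.

Here we answer this question for symmetric substitution models, for both the posterior and maximum likelihood. If branches are short enough for ancestral states to be reconstructed, then $k$ arbitrary sequences move the tree by $O(k)$ subtree rearrangements, whatever the number $n$ of earlier taxa. For longer branches, a single sequence can force order $n^\gamma$ rearrangements, with an explicit exponent $\gamma\in(0,1)$, and none can force more. At the threshold of the two-state model, the answer is $\log^2 n$. In these last two regimes the worst case is attained by the consensus of the existing alignment.

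## 1 Background and main results

Sequence databases grow continually, so a phylogeny estimated today will soon be out of date. Dinh, Darling and Matsen (2018) laid the foundations for updating a phylogenetic posterior by Sequential Monte Carlo, in which each new taxon is attached to trees sampled from the previous posterior. Fourment et al. (2018) implemented the method. Its analysis rests on a bound for the change in the likelihood surface caused by one sequence. That bound holds for arbitrary data, but it is exponential in the sequence length. For long sequences it allows the new posterior to concentrate on different trees, and it does not say how distant they can be.

Such changes are known as *rogue taxon* effects. They are common in real alignments (Collienne et al., 2025) and need not be local (Bouckaert et al., 2022). Cueto and Matsen (2011) proved that one taxon can destroy every nontrivial split of a balanced minimum evolution tree. Their construction uses unbounded distances, and they left likelihood methods open. We know of no previous result on the size of the effect for those methods.

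In this paper we suppose that $n$ sequences evolve on a tree with branch lengths in $[f,g]$, and that $k$ arbitrary sequences are then added. We ask how many subtree rearrangements can separate the true tree from the updated tree, restricted to the original taxa. The answer depends on whether the root state of a deep binary tree with branch lengths $g$ can be reconstructed from its leaves. With $g^*$ the Kesten–Stigum length and $\gamma=2(g-g^*)/(2g-g^*)$, the orders of magnitude are as follows.

| Regime | One new sequence | $k$ new sequences |
|---|---|---|
| Reconstruction possible | $O(1)$ | $k$ |
| Reconstruction impossible, $g=g^*$ | $\log^2 n$ | $k\log^2(2n/k)$ |
| Reconstruction impossible, $g>g^*$ | $n^\gamma$ | $k^{1-\gamma}n^\gamma$ |

We first prove that these are upper bounds for every tree and every choice of new sequences, once there are $n\log n$ sites (Theorem 4.1). Next we show that they are attained for long alignments (Theorems 5.3 and 5.6). The first row is attained when $k$ exceeds a constant, the second for two states, and the third for any number of states.

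The upper bound uses an inequality between statistical and combinatorial distances on trees. The closest earlier result is that of Roch and Sly (2017), who proved such an inequality for $g<g^*$ when both trees have discretized branch lengths in $[f,g]$. We follow their plan of building many local tests from reconstructed ancestral states, which has its origins in Mossel (2004). Rogue sequences can drive fitted branch lengths towards zero or infinity, so our inequality places no restriction on the competing tree. It also holds for every $g$. Both features come from using tests that remain valid after conditioning on other leaves.

## 2 Mathematical setting

### 2.1 Background and notation

A *tree* is an unrooted binary leaf-labeled topology with branch lengths in $[0,\infty]$. Sites evolve independently on $r\ge2$ states, with uniform stationary distribution and transition matrices
$$G_{ij}(l)=e^{-l}\,\mathbf 1_{i=j}+(1-e^{-l})/r .$$
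The case $r=4$ is the Jukes–Cantor model. We write $\sigma_v$ for the state at vertex $v$, $P_t$ for the law of the leaf states of $t$ at one site, and $\theta_{uv}=e^{-\operatorname{dist}(u,v)}$.

For $l\le l'$ we have, entrywise,
$$G(l)\le\bigl(1+r(e^{-l}-e^{-l'})\bigr)\,G(l').\tag{2.1}$$
Taking $l'=\infty$ makes the two sides of an edge independent. We call this *cutting* the edge.

Two standard descriptions of the model will be useful. In the first, the states form the group $\mathbb Z_r$ and each edge adds an independent increment. In the second, an edge of length $l$ is open with probability $e^{-l}$, and the open clusters receive independent uniform states. Writing $\leftrightarrow$ for connection by open edges, any four vertices satisfy
$$\mathbb P(a\leftrightarrow b,\ u\leftrightarrow v)\le\theta_{ab}\theta_{uv}+\theta_{au}\theta_{bv}+\theta_{av}\theta_{bu}.\tag{2.2}$$
Indeed, either the two paths are edge-disjoint, or their union is connected and contains edge-disjoint paths realizing another pairing.

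**Assumption 2.1 (Data).** The first $n\ge4$ sequences, of length $S$, are generated on a tree $T$ with branch lengths in $[f,g]$, where $0<f\le g<\infty$. The $k$ new sequences are arbitrary and may depend on $T$ and on the first $n$ sequences.

**Assumption 2.2 (Prior).** The topology is uniform. Branch lengths are independent, with a fixed density that is continuous and positive on $(0,\infty)$.

Both assumptions hold throughout. We write $L_n$ for the likelihood of the first $n$ sequences and $\bar\pi_n$ for their posterior. For a tree $t$ on $n+k$ taxa, $\varrho(t)$ is its restriction to the first $n$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r,f,g$ and the prior. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$.

### 2.2 Tree rearrangements

A *tree bisection and reconnection* move deletes an edge and rejoins the two components by a new edge. Let $d(s,t)$ be the least number of such moves between the topologies of $s$ and $t$. The subtree prune and regraft distance lies between $d$ and $2d$, so our results apply to it as well.

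An *agreement forest* is a partition of the taxa such that the two topologies agree on each part, and the parts span vertex-disjoint subtrees in both. Allen and Steel (2001) proved that the least number of parts is $d(s,t)+1$.

A *clade* is a component left by deleting an edge, regarded as a leaf-labeled topology rooted at the endpoint of that edge. A *cherry* is a clade with two leaves.

**Lemma 2.3.** *In any family of disjoint clades of $s$, all but at most $3d(s,t)$ are clades of $t$.*

*Proof.* A move deletes one edge and subdivides at most two. A clade containing none of these edges survives the move. ∎

### 2.3 Ancestral reconstruction

For a rooted tree $A$, estimate the root state by a most likely value given the leaves, breaking ties uniformly. By symmetry, the transition matrix from the root state to this estimate has entries $\alpha\mathbf 1_{i=j}+(1-\alpha)/r$ for some $\alpha=\alpha(A)\in[0,1]$.

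Let $\mathbb B_h$ be the complete binary tree of height $h$ with all lengths $g$. The sequence $\alpha(\mathbb B_h)$ is nonincreasing, and $g$ is called *solvable* if its limit is positive. Put
$$g^*=\tfrac12\log2,\qquad \beta=g/g^*,\qquad \gamma=\frac{2(\beta-1)}{2\beta-1}\quad(\beta>1).$$

Every $g<g^*$ is solvable (Kesten and Stigum, 1966). Every $g\ge2g^*$ is unsolvable, because open clusters are then finite. For $r=2$, solvability is equivalent to $g<g^*$ (Bleher et al., 1995). A recent preprint gives the same answer for $r=4$ (OpenAI, 2026), while for $r\ge5$ the threshold is larger (Sly, 2011). Our proofs do not need its exact location.

For $m\ge1$ and $1\le k\le n$, define
$$\bigl(R(m),\ \Phi(n,k)\bigr)=\begin{cases}\bigl(1,\ k\bigr)& g\text{ solvable},\\ \bigl(\log 2m,\ k\log^2(2n/k)\bigr)& g\text{ unsolvable},\ \beta=1,\\ \bigl(m^{\beta-1},\ k^{1-\gamma}n^\gamma\bigr)& g\text{ unsolvable},\ \beta>1.\end{cases}$$
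The next lemma, proven in the Appendix, uses the weighted majorities of Evans et al. (2000).

**Lemma 2.4.** *A rooted binary tree $A$ with $m$ leaves and branch lengths at most $g$ satisfies $\alpha(A)^2\ge c/R(m)$.*

## 3 Characterizing the likelihood cost of rearranging the true tree

In this section we show that a topology far from $T$ fits the original data poorly, whatever its branch lengths.

Let $s$ be a tree on the original taxa. A *witness* against $s$ consists of four disjoint clades $A_1,B_1,A_2,B_2$ of $T$ with two properties:

1. The paths in $T$ joining the root of $A_i$ to the root of $B_i$, for $i=1,2$, are vertex-disjoint and have at most 20 edges each.
2. Some edge of $s$ separates the taxa of $A_1\cup A_2$ from those of $B_1\cup B_2$.

Witnesses are relatives of the short quartets of Erdős et al. (1999). We detect them by a rank condition of the kind underlying edge invariants (Allman and Rhodes, 2008). The following two lemmas are proven in the Appendix.

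**Lemma 3.1.** *There are at least $d(T,s)/48$ witnesses against $s$ with pairwise disjoint sets of taxa.*

**Lemma 3.2.** *Consider a witness with $m$ taxa. Let $z$ be an assignment of states to any set of other taxa, with $P_s(z)>0$. The laws of the witness's taxa under $P_T(\cdot\mid z)$ and $P_s(\cdot\mid z)$ are at total variation distance at least $c/R(m)$.*

Since Lemma 3.2 is uniform in $z$, different witnesses need not be independent under either tree.

**Theorem 3.3 (Separation).** *If $D=d(T,s)\ge1$, then for all branch lengths on $s$,*
$$\sum_x\sqrt{P_T(x)P_s(x)}\le\exp\left(-\frac{cD}{R(n/D)^2}\right).$$

*Proof.* At least half of the witnesses from Lemma 3.1 have at most $96n/D$ taxa. Marginalizing to these witnesses can only increase the left side. Order them, and factor both laws into the conditional laws of each witness given the earlier ones.

Two laws $p,p'$ at total variation distance $\Delta$ satisfy $\sum\sqrt{pp'}\le e^{-\Delta^2/2}$. Sum out the witnesses from last to first. By Lemma 3.2, each contributes a factor at most $\exp(-c/R(96n/D)^2)$. There are at least $D/96$ factors, and $R(96m)\le CR(m)$. ∎

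## 4 Stability of the posterior when arbitrary sequences arrive

Dinh et al. (2018) observed that a new sequence, attached by an edge of fixed positive length, changes the log-likelihood by a bounded amount per site. Theorem 3.3 limits the rearrangement that this amount can pay for.

**Theorem 4.1 (Stability).** *Let $1\le k\le n$ and $kS\ge n\log n$. With probability at least $1-e^{-kS}$ over the original sequences, the following holds for every choice of $k$ new sequences. The set*
$$\mathcal F=\{t:\ d(\varrho(t),T)>C\,\Phi(n,k)\}$$
*satisfies $\bar\pi_{n+k}(\mathcal F)\le e^{-kS}$ and contains no maximum likelihood tree.*

*Proof.* Let $\Lambda$ be a large constant. By the definition of $\Phi$, we can choose $C$ so that $D>C\Phi(n,k)$ implies $cD/R(n/D)^2\ge\Lambda k$. Call an $n$-taxon tree $s$ *far* if $d(s,T)>C\Phi(n,k)$. For a fixed far tree, Theorem 3.3 and Markov's inequality for $\sqrt{L_n(s)/L_n(T)}$ give
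$$\mathbb P\bigl(L_n(s)\ge e^{-\Lambda kS}L_n(T)\bigr)\le e^{-\Lambda kS/2}.$$

Round each $e^{-l}$ down to a multiple of $1/n$. By (2.1), this reduces the likelihood by a factor of at most $e^{2rS}$. There are at most $e^{C_1n\log n}$ rounded trees, with $C_1$ independent of $\Lambda$. For large $\Lambda$, a union bound shows that with probability at least $1-e^{-kS}$, every far tree has $L_n(s)\le e^{2rS-\Lambda kS}L_n(T)$. On this event, whatever the new sequences are,
$$L_{n+k}(t)\le L_n(\varrho(t))\le e^{2rS-\Lambda kS}L_n(T)\qquad\text{for all }t\in\mathcal F.\tag{4.1}$$

Form $T^+$ by attaching the new taxa as one clade, with all new lengths $g$, at the midpoint of an edge of $T$. Given the other states, each new leaf takes any value with probability at least $G_{12}(g)$. Hence
$$L_{n+k}(T^+)\ge G_{12}(g)^{kS}L_n(T).$$
Lengthening every edge of $T^+$ by at most $1/n$ loses a factor of at most $e^{4rS}$, by (2.1). The trees so obtained have prior mass at least $e^{-C_2n\log n}$. Both the maximum and the marginal likelihood are therefore at least $e^{-C_3kS}L_n(T)$, with $C_3$ independent of $\Lambda$. Comparison with (4.1) finishes the proof once $\Lambda\ge C_3+2r+1$. ∎

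The same proof applies when branch lengths are confined to $[0,b]$ with $b>g$, as in Dinh et al. (2018).

## 5 Sequences that attain the bound

We now produce the new states $Y=(Y_1,\dots,Y_k)$ at each site from the original states $X$ at that site, using fresh randomness. Let $\tilde P$ be the law of $(X,Y)$, and put $K(t)=\mathrm{KL}(\tilde P\,\|\,P_t)$. Then $K(t)\ge\mathrm{KL}(P_T\,\|\,P_{\varrho(t)})$.

Write $\mathcal N_D=\{t:d(\varrho(t),T)\le D\}$. We say that the new sequences *force more than $D$ moves* if, almost surely as $S\to\infty$, we have $\bar\pi_{n+k}(\mathcal N_D)\to0$ and $\mathcal N_D$ eventually contains no maximum likelihood tree. We use a standard criterion for misspecified models (compare Berk, 1966). The lemmas of this section are proven in the Appendix.

**Lemma 5.1.** *If some tree $t^*$ has $K(t^*)<\inf_{\mathcal N_D}K$, then more than $D$ moves are forced.*

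A fitted tree might imitate a rearrangement by shrinking branches. We prevent this with long paths whose lengths are well determined by the data.

Let $q$ be a multiple of 4. An *arm* is a clade consisting of:

- a path $v_1,\dots,v_{q'}$ ending at the root, with $q'\ge q$, called the *tether*;
- one leaf attached to each $v_i$;
- a further clade attached to $v_1$, called the *body*.

The edges $v_{4j-2}v_{4j-1}$, for $1\le j\le q/4$, are *marked*.

**Lemma 5.2.** *Let $T$ have all lengths $g$, and consider disjoint arms of $T$ that are also clades of $s$. At most $C\,\mathrm{KL}(P_T\|P_s)$ of their marked edges are shorter than $g/2$ in $s$. The constant does not depend on $q$.*

Put $\varepsilon=re^{-gq/8}$. Once its leaves are summed out, a tether acts as a single edge. Cutting these edges shows that, under $P_T$,
$$\text{the joint law of any }p\text{ bodies}\ \le\ (1+\varepsilon)^p\times\text{the product of their laws}.\tag{5.1}$$

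### 5.1 Consensus sequences

The *consensus* of a set of taxa is their most frequent state at each site, with ties broken uniformly.

**Theorem 5.3 (Instability under consensus sequences).** *Suppose that $g$ is unsolvable, and that $g>g^*$ or $r=2$. For $n\ge Ck$ there are a tree $T$ with all lengths $g$ and a partition of its taxa into $k$ groups such that the $k$ group consensus sequences force more than $c\,\Phi(n,k)$ moves.*

For $k=1$, the new sequence is the consensus of the entire alignment.

The construction uses deep clades whose leaves carry little information about their roots. Given the leaves of $\mathbb B_h$, define
$$\xi(u)=r\,\mathbb P(\text{root state is }u\mid\text{leaves})-1,\qquad x_h=\mathbb E\,\xi(u)^2 .$$
The vector $\xi$ has mean zero and coordinate sum zero. The likelihood ratio of root state $u$ against a uniform root state is $1+\xi(u)$. We write $\theta=e^{-g}$ and $\langle a,b\rangle=r^{-1}\sum_ua(u)b(u)$, so that $x_h=\mathbb E\|\xi\|^2$.

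**Lemma 5.4.** *Under the hypotheses of Theorem 5.3, $x_h\asymp1/R(2^h)$.*

To build an arm, join the roots of two copies of $\mathbb B_h$, the *head* and the *anchor*, by an edge. Let one leaf of the anchor become the vertex $v_1$ of a tether, with $q=4h^2$. Such an arm has at least $m_h=2^{h+1}-1+q$ taxa.

Given a constant $\delta>0$, choose the least $h\ge1$ with $n/(km_h)\le\delta x_h^{-2}$, and put $N=\lfloor n/(km_h)\rfloor$. Divide the taxa into $k$ groups as equally as possible. Arrange each group into $N$ arms, placing surplus taxa on the tethers. Finally, obtain $T$ from a caterpillar tree with $kN$ leaves by replacing each leaf with an arm. All lengths are $g$.

Lemma 5.4 and the minimality of $h$ give $N\asymp R(2^h)^2$ and $n/k\asymp2^hR(2^h)^2$. Thus, as $n/k\to\infty$,
$$Nx_h^2\le\delta,\qquad Nx_h\to\infty,\qquad N\varepsilon\to0,\qquad kN\asymp\Phi(n,k).\tag{5.2}$$

**Lemma 5.5.** *Consider one group, with consensus $Y_j$ and head vectors $\xi_1,\dots,\xi_N$. There are constants $\mu>0$, independent of $\delta$, and $\eta>0$ such that the following hold for large $n/k$.*

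1. $\mathbb E\sum_i\xi_i(Y_j)\ge\mu\sqrt{Nx_h}$.
2. *If $Y_j'$ is the consensus of any fixed set of at least $(1-\eta)N$ of the group's bodies, then $H(Y_j'\mid Y_j)\le\delta$.*

*Proof of Theorem 5.3.* Take $\delta=\mu^2/(16r)$ and $w=\mu/(2r\sqrt{Nx_h})$. For large $n/k$ we have $w\le1/2$.

We first construct a tree $t^*$ that fits well. Remove all heads from $T$. Join the heads of group $j$, by edges of length $-\log w$, to a vertex carrying new taxon $j$ at distance zero. Connect the components by infinite edges, and resolve multifurcations by edges of length zero. Writing $X_i$ for the leaves of head $i$ and $X_0$ for all other original taxa,
$$P_{t^*}(X,Y)=r^{-k}P_T(X_0)\prod_{j=1}^k\ \prod_{i\in\text{group }j}P_T(X_i)\bigl(1+w\xi_i(Y_j)\bigr).$$

Under $P_T$, a head is independent of all other taxa given the $2^h$ bottom vertices of its anchor, including $v_1$. The head's leaves and these vertices have joint density $1+\theta\langle\xi,\xi'\rangle$ relative to the product of their laws, where $\xi'$ is the anchor's vector. Relative entropy is at most $\chi^2$-divergence, so their mutual information is at most $x_h^2$ by Cauchy–Schwarz. The chain rule gives
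$$\mathbb E\log\frac{P_T(X)}{P_T(X_0)\prod_iP_T(X_i)}\le kNx_h^2\le k\delta .$$

Next use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. By Lemma 5.5, each group satisfies
$$\mathbb E\sum_i\log\bigl(1+w\xi_i(Y_j)\bigr)\ge w\mu\sqrt{Nx_h}-w^2rNx_h=4\delta .$$
Since $\tilde P(X,Y)\le P_T(X)$, we conclude that
$$K(t^*)\le k(\log r-3\delta).\tag{5.3}$$

Now let $t\in\mathcal N_D$, where $D=c_0kN$ and $c_0=\delta\eta/(6\log r)$. We claim that $K(t)\ge k(\log r-2\delta)$, and we may assume $K(t)\le k\log r$.

Attach the new taxa to $T$ outside the arms, obtaining $T^+$. Adding $k$ singletons to an agreement forest shows that $d(T^+,t)\le D+k$. Call an arm *intact* if it is a clade of $t$ and all its marked edges have length at least $g/2$ in $t$. By Lemmas 2.3 and 5.2, all but $3D+Ck$ arms are intact. Let $\mathcal J$ be the set of groups with at least $(1-\eta)N$ intact arms. Then
$$|\mathcal J|\ge k-\frac{3D+Ck}{\eta N}= k\left(1-\frac{\delta}{2\log r}-o(1)\right).$$

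Let $Z$ denote the leaf states of the intact bodies. An intact arm contains no new taxon, and its tether has length at least $gq/8$ in $t$. Cutting these tethers bounds the $P_t$-law of $(Z,Y)$ by $(1+\varepsilon)^{kN}$ times a law under which $Z$ and $Y$ are independent. Hence, with information computed under $\tilde P$,
$$K(t)\ge I(Z;Y)-kN\varepsilon .$$

For $j\in\mathcal J$, let $Y'_j$ be the consensus of the intact bodies of group $j$. If the bodies were independent, these variables would be independent and uniform. Thus (5.1) gives $H(Y')\ge|\mathcal J|\log r-kN\varepsilon$. By data processing and Lemma 5.5,
$$K(t)\ge H(Y')-H(Y'\mid Y)-kN\varepsilon\ge|\mathcal J|(\log r-\delta)-2kN\varepsilon .$$
For large $n/k$ this is at least $k(\log r-2\delta)$, as claimed. The theorem follows from (5.2), (5.3) and Lemma 5.1. ∎

### 5.2 Chains of intermediate sequences

In the solvable regime we use a different construction. A bounded number of new sequences, changing gradually from one taxon to a distant one, can pull the two together. Repeating this gives the following result, proven in the Appendix.

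**Theorem 5.6 (Linear lower bound).** *For every $g$ there is a constant $k_0$ such that, for $k\ge k_0$ and $n\ge Ck$, there are a tree $T$ with all lengths $g$ and $k$ new sequences that force more than $ck$ moves.*

## 6 Discussion

We have shown that the sensitivity of likelihood-based phylogenetics to arbitrary new sequences is governed by ancestral reconstruction. When reconstruction is possible, every rearrangement has a fixed cost per site, so one sequence can pay for only boundedly many. Otherwise deep clades are cheap to move, and a single sequence can collect a small gain from each of many such moves.

This bears directly on online samplers. For long sequences, the posterior before the update concentrates on the topology of $T$, and attaching a new taxon does not change that restricted topology. In the solvable regime, each particle is then a bounded number of moves from the trees favored by the new posterior, although we do not bound the time needed to find those moves. In the examples of Theorem 5.3 with $g>g^*$, a particle needs order $n^\gamma$ moves. This is compatible with the effective sample size bounds of Dinh et al. (2018), whose constants are exponentially small in $S$.

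Several questions remain. Our lower bounds concern constructed trees, take $S\to\infty$, and allow unbounded fitted branch lengths. We have not matched the upper bound at the single value $g=g^*$ when $r\ge3$ and that value is unsolvable. The constants depend on the shortest branch length $f$, which matters for densely sampled outbreaks. Finally, it would be useful to treat general reversible models.

## References

- Allen, B. L. and Steel, M. (2001). Subtree transfer operations and their induced metrics on evolutionary trees. *Ann. Comb.* 5.
- Allman, E. S. and Rhodes, J. A. (2008). Phylogenetic ideals and varieties for the general Markov model. *Adv. Appl. Math.* 40.
- Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.
- Bleher, P. M., Ruiz, J. and Zagrebnov, V. A. (1995). On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79.
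- Bouckaert, R., Collienne, L. and Gavryushkin, A. (2022). Online Bayesian analysis with BEAST 2. bioRxiv 2022.05.03.490538.
- Collienne, L., Barker, M., Suchard, M. A. and Matsen, F. A. (2025). Phylogenetic tree instability after taxon addition: empirical frequency, predictability, and consequences for online inference. *Syst. Biol.* 74.
- Cueto, M. A. and Matsen, F. A. (2011). Polyhedral geometry of phylogenetic rogue taxa. *Bull. Math. Biol.* 73.
- Dinh, V., Darling, A. E. and Matsen, F. A. (2018). Online Bayesian phylogenetic inference: theoretical foundations via Sequential Monte Carlo. *Syst. Biol.* 67. arXiv:1610.08148.
- Erdős, P. L., Steel, M. A., Székely, L. A. and Warnow, T. J. (1999). A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms* 14.
- Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.
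- Fourment, M., Claywell, B. C., Dinh, V., McCoy, C., Matsen, F. A. and Darling, A. E. (2018). Effective online Bayesian phylogenetics via sequential Monte Carlo with guided proposals. *Syst. Biol.* 67.
- Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.
- Mossel, E. (2004). Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* 356.
- OpenAI (2026). The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math.
- Pemantle, R. and Peres, Y. (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.* 38.
- Roch, S. and Sly, A. (2017). Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Related Fields* 169.
- Sly, A. (2011). Reconstruction for the Potts model. *Ann. Probab.* 39.

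## 7 Appendix

**Proof of Lemma 2.4.** Adding one independent increment to all leaves below an edge simulates a lengthening of that edge. Running the chain below a leaf simulates a deeper tree. From the leaves of $A$ we can therefore simulate those of $\mathbb B_h$, with the same root state, where $h$ is the depth of $A$. Thus $\alpha(A)\ge\alpha(\mathbb B_h)$, which settles the solvable case.

In general, give each leaf of depth $j$ mass $2^{-j}$. Leaves deeper than $J=\log_2(2m)$ have total mass at most $1/2$. Discard them and renormalize, obtaining a probability vector $(p_a)$. Let $o$ be the root and put $y_a=p_a/\theta_{oa}$. Grouping pairs of leaves by their last common ancestor gives
$$V:=\sum_{a,b}y_ay_b\theta_{ab}\le\sum_{0\le j\le J}2^j(2\cdot2^{-j})^2\,2^{\beta j}=4\sum_{0\le j\le J}2^{(\beta-1)j}.$$
In the unsolvable cases this is at most $CR(m)$.

Let $Z=\sum_ay_a(\mathbf 1_{\sigma_a=1}-\mathbf 1_{\sigma_a=2})$. Let $W_0,W_1,\dots$ be the total $y$-weights of the open clusters, with $W_0$ that of the root's cluster. Given the clusters and $\sigma_o=1$, we have $Z=W_0+Z'$, where $Z'$ is symmetric with variance at most $\sum_{i\ge1}W_i^2$. For $\lambda>0$, the conditional mean of $\sin\lambda Z$ is therefore
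$$\sin(\lambda W_0)\,\mathbb E\cos\lambda Z'\ge\lambda W_0-\tfrac12\lambda^3W_0\sum_{i\ge0}W_i^2 .$$
We have $\mathbb EW_0=1$, and (2.2) gives $\mathbb E[W_0\sum_iW_i^2]\le3V$. Taking $\lambda=(3V)^{-1/2}$ yields $\mathbb E[\sin\lambda Z\mid\sigma_o=1]\ge\lambda/2$.

The mean given $\sigma_o=2$ is the negative of this. The leaf laws given these two root states are thus at total variation distance $\Delta\ge\lambda/2$. Choosing between these two states alone identifies the root with probability $(1+\Delta)/r$. Hence $\alpha(A)\ge\Delta/(r-1)\ge cV^{-1/2}$. ∎

**Proof of Lemma 3.1.** Assume that the topologies differ. Repeatedly replace a common cherry of $T$ and $s$ by a leaf. This produces topologies $U,U'$ on at least four leaves with no common cherry. Their leaves represent common clades, and $D:=d(U,U')\ge d(T,s)$.

Call four leaves $a_1,b_1,a_2,b_2$ a *conflict* if the paths $a_ib_i$ in $U$ are vertex-disjoint with at most 20 edges each, and an edge of $U'$ separates $\{a_1,a_2\}$ from $\{b_1,b_2\}$. Each conflict gives a witness. Choose a maximal family of leaf-disjoint conflicts, of size $M$.

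Root $U$ at the midpoint of an edge. Let $n_j$ count the vertices whose nearest descendant leaf is at least $j$ edges away. Then $n_2$ is less than the number of cherries, which is at most $3D$ by Lemma 2.3. Counting children gives $n_{j+1}\le n_j/2$, so $n_8\le D/12$.

Take these $n_8$ vertices and the $4M$ chosen leaves, and let $W$ be their closure under last common ancestors. Then $|W|\le2(4M+n_8)$. We claim that the leaf sets of the components of $U-W$, with the leaves in $W$ as singletons, form an agreement forest. There are at most $3|W|+1$ parts, so the claim gives $D\le24M+D/2$, as required.

We first show the following for the leaf set $F$ of a component.

> $(*)$ If $uv$ is an edge of the subtree spanned by $F$, then some leaf of $F$ is reached from $u$, through $v$, in at most 10 edges.

Call a vertex *clean* if neither it nor any descendant is in $W$. A clean vertex has a descendant leaf within 7 edges. By closure, every internal vertex outside $W$ has a clean child. So every vertex of the component has a descendant in $F$ within 8 edges. This proves $(*)$ if $v$ is a child of $u$, or if $v$ is the parent of $u$ and its other child is outside $W$. In the remaining case, the spanned subtree must continue to the parent of $v$. Since $v$ is not clean, its sibling is, and we reach a leaf within $3+7$ edges.

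Suppose that $U$ and $U'$ disagree on $F$. Choose a minimal set $E$ that is a side of a split of $U'|_F$ but not of $U|_F$. Then $E$ is a disjoint union of sets $E_1,E_2$, each a side of a split in both trees. In $U|_F$ they hang from internal vertices $u_1,u_2$, which are distinct because $E$ is not a side of a split. At $u_i$, one direction leads to $E_i$, one to the other vertex, and the third to leaves outside $E$. By $(*)$, choose $a_i\in E_i$ and $b_i\in F$ in the third direction, each within 10 edges of $u_i$. These form a conflict avoiding $W$, contrary to maximality.

Finally, suppose that two such parts $F_1,F_2$ span intersecting subtrees of $U'$. As $U'$ is binary, these subtrees share an edge, which splits both parts. By the agreement just proved, the split of $F_i$ is also induced by an edge of the subtree of $U$ spanned by $F_i$. Apply $(*)$ to that edge in both directions to obtain $a_i,b_i$. The two paths lie in different components, so we again have a conflict avoiding $W$. This proves the claim. ∎

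**Proof of Lemma 3.2.** Replace the leaves of $A_i$ and $B_i$ by the root estimates $\hat a_i$ and $\hat b_i$ of Section 2.3, computed with the branch lengths of $T$. This cannot increase total variation distance.

Let $\mathcal V$ be the $(r-1)$-dimensional space of functions of one state, modulo constants. Define a bilinear form on $\mathcal V^2$ by
$$\mathcal C(\phi,\psi)=\operatorname{Cov}\bigl(\phi_1(\hat a_1)+\phi_2(\hat a_2),\ \psi_1(\hat b_1)+\psi_2(\hat b_2)\bigr).$$
Its entries are Lipschitz functions of the underlying law in total variation. It suffices to show that $\mathcal C$ is singular under $P_s(\cdot\mid z)$, and that its least singular value under $P_T(\cdot\mid z)$ is at least $c/R(m)$.

Under $P_s(\cdot\mid z)$, the pairs $(\hat a_1,\hat a_2)$ and $(\hat b_1,\hat b_2)$ are independent given the state at an endpoint of the separating edge. So $\mathcal C$ factors through $\mathcal V$ and has rank at most $r-1$.

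Under $P_T(\cdot\mid z)$, consider the subtree spanned by the roots of the four clades. The law of its states is proportional to
$$\prod_{uv}G_{\sigma_u\sigma_v}(l_{uv})\prod_vh_v(\sigma_v).$$
The second product runs over vertices of degree two in this subtree, and $h_v$ is the likelihood of the part of $z$ behind the third edge at $v$. That edge has length at least $f$, so $\max h_v\le C\min h_v$.

Let $u_1,u_2$ be the two branch points of the subtree, with $u_i$ on the path from $A_i$ to $B_i$. Changing the states at $u_1,u_2$ alters the displayed weight by a bounded factor. Every value of $(\sigma_{u_1},\sigma_{u_2})$ thus has probability at least $c$. The covariance form $\Sigma$ of $\phi_1(\sigma_{u_1})+\phi_2(\sigma_{u_2})$ is consequently at least $c$ times the identity on $\mathcal V^2$.

Given these two states, the four estimates are independent. The transition matrix from $\sigma_{u_i}$ to $\hat a_i$ is a product of at most 20 matrices $G(l)$ with $l\le g$, boundedly many diagonal matrices with entries in $[c,C]$, and the estimator's transition matrix. Its inverse has norm at most $C/\alpha(A_i)\le C\sqrt{R(m)}$, by Lemma 2.4. Since it fixes constants, the same bound holds on $\mathcal V$. The argument for $\hat b_i$ is identical.

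Thus $\mathcal C=Q_A^{\mathsf T}\Sigma\,Q_B$, where $Q_A$ and $Q_B$ are block diagonal and have inverses of norm at most $C\sqrt{R(m)}$. This gives the required bound. ∎

**Proof of Lemma 5.1.** The function $K$ is finite at $t^*$ and continuous there in the coordinates $e^{-l}$. So there are a number $K_0<\inf_{\mathcal N_D}K$ and a set of positive prior mass on which $K\le K_0$.

Almost surely, the site pattern frequencies are $(1+o(1))\tilde P$. Since $-\log P_t\ge0$, it follows that
$$-S^{-1}\log L_{n+k}(t)=(1+o(1))\bigl(H(\tilde P)+K(t)\bigr)$$
uniformly in $t$. Likelihoods on $\mathcal N_D$ are therefore uniformly exponentially smaller than those on that set. ∎

**Proof of Lemma 5.2.** To the $j$th marked edge of an arm, associate the block of four leaves attached to $v_{4j-3},\dots,v_{4j}$. Different blocks span disjoint subtrees of $s$. Their vectors of state differences in $\mathbb Z_r$ depend on disjoint sets of increments, so they are independent under $P_s$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. It therefore suffices to show that each short marked edge contributes at least $c$.

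Number the leaves of its block $1,\dots,4$. Their differences determine the events $\sigma_a=\sigma_b$, which have probabilities $(1+(r-1)\theta_{ab})/r$. The ratio $\theta_{14}\theta_{23}/(\theta_{12}\theta_{34})$ is $e^{-2l}$, where $l$ is the length of the marked edge. In $T$ we have $l=g$ and all $\theta_{ab}\ge e^{-5g}$. If $l<g/2$ in $s$, some $\theta_{ab}$ must therefore differ between the two trees by at least $c$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 5.4.** Expansions of this kind are standard (Sly, 2011; Pemantle and Peres, 2010), and we include a short derivation. First,
$$\|\xi\|^2=r^{-1}\sum_u\xi(u)(1+\xi(u))\le\max_u\xi(u).$$
Hence $0<x_h\le(r-1)\alpha(\mathbb B_h)\to0$.

Let $a,b$ be independent copies of $\theta\xi$, and let $ab$ be their coordinatewise product. Bayes' rule gives
$$x_{h+1}=\mathbb E\Psi(a,b),\qquad\Psi(a,b)=\frac{\|a+b+ab-\langle a,b\rangle\|^2}{1+\langle a,b\rangle}.$$
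Both vectors lie in the compact convex set of zero-sum vectors with entries at least $-\theta$. There the denominator is at least $1-\theta$, so $\Psi$ is smooth.

Since $\mathbb Eb=0$, Taylor expansion in $b$ shows that $F(a)=\mathbb E_b\Psi(a,b)-\Psi(a,0)$ has second derivatives $O(x_h)$. Expansion in $a$ then gives $\mathbb EF(a)=F(0)+O(x_h^2)$. As $\Psi(a,0)=\|a\|^2$ and $\Psi(0,b)=\|b\|^2$,
$$x_{h+1}=2^{1-\beta}x_h+O(x_h^2).$$
If $\beta>1$, this first shows that $x_h$ is summable, and then that $x_h\asymp2^{(1-\beta)h}$.

If $r=2$ and $\beta=1$, put $A=\|a\|^2$ and $B=\|b\|^2$. These are independent, lie in $[0,1/2]$ and have mean $x_h/2$. Averaging $\Psi$ over the signs of $a$ and $b$ gives
$$x_{h+1}=x_h-\mathbb E\left[AB\,\frac{2-A-B}{1-AB}\right].$$
So $x_h-x_{h+1}\asymp x_h^2$, and $x_h\asymp1/(h+1)$. ∎

**Proof of Lemma 5.5.** Let $\nu_i(u)$ be the centered number of taxa in body $i$ with state $u$. Let $\nu_0(u)$ be the corresponding count for all tether leaves of the group. Then $Y_j$ maximizes $\sum_{i=0}^N\nu_i$.

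For $i\ge1$, summing over pairs of taxa in the body gives
$$V:=\mathbb E\nu_i(u)^2=\frac{r-1}{r^2}\sum_{a,b}\theta_{ab}\asymp2^h\sum_{p=0}^h(2\theta^2)^p.$$
By Lemma 5.4, $Vx_h\asymp(2\theta)^{2h}$. Given the open clusters, a product of four centered indicators has mean zero unless the four leaves can be paired within clusters. Thus (2.2) gives $\mathbb E\nu_i(u)^4\le CV^2$.

Each head leaf contributes $(1-1/r)\theta^h$ to $\mathbb E[\nu_i(u)\xi_i(u)]$. An anchor leaf $a$ contributes $\theta_{ao}x_h/r\ge0$, where $o$ is the root of the head. The correlation $\kappa_h$ of $\nu_i(u)$ and $\xi_i(u)$ is therefore at least a constant $\kappa>0$ depending only on $r$ and $g$.

The group has at most $Nq+m_h+1=o(N2^h)$ tether leaves. Since the arms are attached along a caterpillar, at most $Cp^2$ of these leaves lie within $p$ edges of any one of them. Hence $\mathbb E\|\nu_0\|^2=o(NV)$.

Consider any subsequence along which $\kappa_h\to\kappa'$. We claim that
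$$\left(\frac{\sum_{i=0}^N\nu_i}{\sqrt{NV}},\ \frac{\sum_{i=1}^N\xi_i}{\sqrt{Nx_h}}\right)\Longrightarrow\left(\Gamma,\ \kappa'\Gamma+\sqrt{1-\kappa'^2}\,\Gamma'\right).$$
Here $\Gamma,\Gamma'$ are independent, centered, exchangeable Gaussian vectors with coordinate sum zero and coordinate variance one.

For independent bodies this follows from Lyapunov's theorem, since $\xi_i$ is bounded and the normalized fourth moments are $O(1/x_h)=o(N)$. Permutation symmetry determines the covariance, and $\nu_0$ is negligible. By (5.1) and (5.2), the true law of the bodies is at most $1+o(1)$ times the independent law. So the same limit holds under $P_T$, with bounded second moments.

The vector $\Gamma$ almost surely has a unique largest coordinate. Continuous mapping and uniform integrability give
$$\mathbb E\sum_i\xi_i(Y_j)\big/\sqrt{Nx_h}\longrightarrow\kappa'\,\mathbb E\max_u\Gamma(u).$$
This proves part 1 with $\mu=\frac\kappa2\,\mathbb E\max_u\Gamma(u)$.

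For part 2, the counts omitted from $Y_j'$ have expected squared norm at most $(4\eta+o(1))NV$, uniformly over the omitted set of bodies. The gap between the two largest full counts, divided by $\sqrt{NV}$, converges in law to an almost surely positive variable. By Chebyshev's inequality, $\mathbb P(Y_j'\ne Y_j)$ is arbitrarily small for small $\eta$ and large $n/k$. Fano's inequality finishes the proof. ∎

**Proof of Theorem 5.6.** We choose constants in the following order: $\eta$ small, $\lambda$ small, $m$ large and $q$ large. Put $k_0=m$ and $J=\lfloor k/m\rfloor$, so that $k\le2mJ$. Let $T$ contain $2J$ disjoint arms whose bodies are single leaves $a_1,b_1,\dots,a_J,b_J$.

For each $j$ independently, sample a Markov chain with $m+1$ steps and transition matrix $G(\lambda)$, conditioned to start at $\sigma_{a_j}$ and end at $\sigma_{b_j}$. Assign its $m$ intermediate states to new taxa. Any remaining new taxa receive independent uniform states.

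Take $m$ so large that every entry of $G((m+1)\lambda)$ is at least $e^{-\eta}/r$. For large $q$, (5.1) shows that the joint law of any $p$ chains, ends included, is at most $e^{2\eta p}$ times that of independent stationary chains. This has two consequences:

- Any $p$ variables from distinct chains have joint entropy at least $p(\log r-2\eta)$.
- Two consecutive variables of a chain differ with probability at most $e^{2\eta}\lambda$. For small $\lambda$, their joint entropy is at most $\log r+\eta$.

Construct $t^*$ by removing each $b_j$ from $T$ and placing the whole $j$th chain along a path that starts at $a_j$. Give this path edges of length $\lambda$ and pendant edges of length zero. Attach the remaining new taxa by infinite edges. Under $P_T$, any states of $b_1,\dots,b_J$ have conditional probability at most $G_{11}(g)^J$ given the other taxa. Hence $\tilde P/P_{t^*}\le(G_{11}(g)\,re^\eta)^J$, and
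$$K(t^*)\le J\bigl(\log r+\log G_{11}(g)+\eta\bigr).\tag{7.1}$$

Now let $t\in\mathcal N_{\eta J/9}$ satisfy $K(t)\le J\log r$. Among the arms containing $a_1,\dots,a_J$, discard:

- those that are not clades of $\varrho(t)$, at most $\eta J/3$ by Lemma 2.3;
- those with more than half their marked edges shorter than $g/2$ in $\varrho(t)$, at most $CJ/q\le\eta J/3$ by Lemma 5.2;
- those to which new taxa attach at more than $6m/\eta$ points, at most $\eta J/3$.

There remain $J'\ge(1-\eta)J$ arms, each with a tether of length at least $gq/16$. Restrict $t$ to the new taxa and all the $a_j,b_j$. Each remaining tether contains an unbranched segment of length at least $gq/(16(1+6m/\eta))$, and this segment separates $a_j$ from $b_j$. For large $q$, cutting these segments bounds the restricted law by $e^{\eta J}$ times a product over the resulting components.

From each of the $J'$ chains, choose two consecutive variables in different components. No component contains two chosen variables from one chain. Relative entropy with respect to a product law is at least the sum of the component entropies minus the joint entropy. The two entropy bounds above therefore give
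$$K(t)\ge2J'(\log r-2\eta)-J'(\log r+\eta)-\eta J\ge J\bigl((1-\eta)\log r-6\eta\bigr).$$
The last bound holds trivially when $K(t)>J\log r$. Since $G_{11}(g)<1$, it exceeds the right side of (7.1) for small $\eta$. By Lemma 5.1, more than $\eta J/9\ge ck$ moves are forced. ∎
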